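# One extra multiplier for the nonsmooth maximum principle in Banach state space

Claude

*Autonomous unpublished manuscript*

**Abstract** A maximum principle is proved for Lipschitz control systems in an infinite dimensional separable Banach space that contains no copy of $\ell^1$. No compactness is assumed. The principle has the form of Clarke's, except that the adjoint function is accompanied by one real function, which measures the norm lost when approximate adjoint functions converge weakly\*. End constraints are allowed under a constraint qualification. In Hilbert space, with finite dimensional end constraints, the normal form of the principle is exact: a pair satisfies it if and only if the pair is optimal to first order in some problem with the same velocities along the trajectory and no larger generalized derivatives. The principle fails in every separable space that contains $\ell^1$.

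## 1. Introduction

The maximum principle of Clarke (1983) can be proved by smoothing the system and passing to the limit in the adjoint equations. In infinite dimensions, the derivatives of the smoothed systems and the adjoint functions $p_k$ both converge only weakly, and the limit of their product is not the product of their limits. Seierstad (2000), building on Yong (1990), met this difficulty by enlarging Clarke's directional derivative. He lets the adjoint vector vary weakly\* in a ball whose radius is an a priori bound, and he recovers Clarke's adjoint inclusion when the difference quotients of the dynamics are compact. The conditions in Mordukhovich (2006, Chapter 6) also involve weak\* limits in the dual variable. Other work keeps the dynamics differentiable, see Kipka and Ledyaev (2014) and Urrea and Treumún (2026).

The question taken up here is what the adjoint equation really is when compactness is absent. The answer is that only one number has to be kept from the part of $p_k$ that disappears in the limit, namely $\rho(t)=\lim|p_k(t)-p(t)|$. Let the state space $X$ be separable and contain no copy of $\ell^1$. Then $(p,\rho)$ solves a linear equation on $X^*\times\mathbb R$, whose coefficient at time $t$ belongs to a generalized Jacobian of the dynamics at time $t$ (Theorems 1 and 2, the latter under a constraint qualification). In Hilbert space, with finite dimensional end constraints, every normal multiplier of this kind comes from a Lipschitz problem in which the pair is optimal to first order (Theorem 3). Thus nothing more can be deduced from these data. The condition on $\ell^1$ is necessary (Theorem 4). An example shows that the new conditions accept an optimal control which Clarke's conditions reject, and reject a non-optimal control which Seierstad's accept. Unlike Seierstad (2000), the paper does not treat nonseparable spaces.

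The mollifiers, the penalization and the form of the constraint qualification are taken from Seierstad (2000). Jacobians of Lipschitz maps in infinite dimensions, without the added coordinate, are due to Thibault (1982) and Páles and Zeidan (2007). Recording a loss of compactness by an additional unknown is the idea behind defect measures, see DiPerna and Majda (1987). That weak limits of linear equations acquire memory was shown by Tartar (1990).

## 2. Terminology and notation

$X$ and $Y$ are real separable Banach spaces, $X$ is infinite dimensional, and $J=[0,T]$. A Hilbert space is identified with its dual. Weak\* convergence is written $\to^*$. The symbol $\nabla$ denotes a Gâteaux derivative and $\partial$ a Clarke generalized gradient, both with respect to $x$. A Lipschitz function $p:J\to X^*$ has a weak\* derivative a.e., written $\dot p$. The letter $c$ stands for constants that may change from line to line.

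Put $\kappa=1$ if $X$ is a Hilbert space, and $\kappa=2$ otherwise. Let $Z$ be a Banach space. A sequence $(e_k,e_k^*)$ in $X\times Z^*$ is a *null sequence* if
$$|e_k|\le\kappa,\qquad |e_k^*|\le 1,\qquad e_k\to0\text{ weakly},\qquad e_k^*\to^*0 .$$
When $Z=X$, it is *linked* if moreover $\langle e_k,e_k^*\rangle\to1$.

For a Lipschitz map $f:X\to Z$, write $\Delta f(y,\lambda)v:=\lambda^{-1}[f(y+\lambda v)-f(y)]$. For $(w,\mu)\in X\times\mathbb R$ and $(q,r)\in Z^*\times\mathbb R$, consider
$$\limsup_k\,\big\langle \Delta f(y_k,\lambda_k)(w+\mu e_k),\ q+re_k^*\big\rangle ,\qquad y_k\to x,\quad \lambda_k\to0^+ . \tag{1}$$
The supremum of (1) over all $y_k,\lambda_k$ and all null sequences is denoted $\mathcal D_0f(x)(w,\mu;q,r)$. When $Z=X$, the supremum over linked null sequences is denoted $\mathcal Df(x)(w,\mu;q,r)$.

Linked sequences exist if $X$ contains no copy of $\ell^1$, see the proof of Lemma 3. Then, for $\mu=r=0$, both expressions equal Clarke's directional derivative of $\langle f(\cdot),q\rangle$ in the direction $w$. In Hilbert space a linked sequence has $|e_k-e_k^*|\to0$, so in the definition of $\mathcal D$ we may take $e_k=e_k^*$ to be a weakly null sequence of unit vectors.

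For comparison, Seierstad's derivative is
$$d^\beta(f,x,q)(w):=\limsup_{y\to x,\ \lambda\to0^+,\ q'\to^*q,\ |q'|\le\beta}\langle\Delta f(y,\lambda)w,q'\rangle. \tag{2}$$

## 3. The control system

The state equation is
$$\dot x(t)=g(t,x(t),u(t)),\quad t\in J,\qquad x(0)=x_0 . \tag{3}$$
The control belongs to a given family $\mathcal U$ of measurable functions from $J$ into a separable metric space $U$. The problem is
$$\max\ \phi(x(T))\quad\text{subject to (3)},\quad G(x(T))\in C,\quad u\in\mathcal U, \tag{4}$$
where $C\subset Y$ is closed and convex. Write $h:=(\phi,G):X\to\mathbb R\times Y$. The free end case is $Y=\{0\}$. The following two assumptions are in force throughout.

> For all $x$ and all $u\in\mathcal U$, $t\mapsto g(t,x,u(t))$ is measurable. For all $t\in J$ and $u\in U$, $|g(t,0,u)|\le L$ and $g(t,\cdot,u)$ is Lipschitz of rank $L$. The maps $\phi$ and $G$ are Lipschitz of ranks $M_\phi$ and $M_G$. (5)

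> $\mathcal U$ is closed under switching between two controls on measurable sets, and is complete for the metric $\sigma(u,v):=\operatorname{meas}\{t:u(t)\ne v(t)\}$. (6)

Controls that agree a.e. are identified. The solution of (3) is written $x^u$. A pair $(x^u,u)$ is a *system pair*, and it is *admissible* if $G(x^u(T))\in C$. From now on $(x^*,u^*)$ is a fixed admissible pair, and
$$g_t:=g(t,\cdot,u^*(t)),\qquad b_u(t):=g(t,x^*(t),u(t))-g(t,x^*(t),u^*(t)).$$

For a compact set $K\subset X$ containing $0$, let $\mathcal U_K$ consist of the controls with $b_u(t)\in K$ a.e. This family also satisfies (6). The pair $(x^*,u^*)$ is called *stationary*, or optimal to first order, if there is a number $\nu\ge0$ such that, for every such $K$,
$$\phi(x^u(T))-\nu\operatorname{dist}(G(x^u(T)),C)\le\phi(x^*(T))+o(\sigma(u,u^*)),\qquad u\in\mathcal U_K. \tag{7}$$
An optimal pair is stationary in the free end case, and more generally whenever the end constraint can be penalized exactly.

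## 4. Necessary conditions

A *multiplier* for $(x^*,u^*)$ consists of numbers $\lambda_0\ge0$ and $\eta\ge0$, an element $y^*\in Y^*$, and Lipschitz functions $p:J\to X^*$ and $\rho:J\to[0,\infty)$, with the following properties. For each $u\in\mathcal U$,
$$\langle g(t,x^*(t),u(t)),p(t)\rangle\le\langle g(t,x^*(t),u^*(t)),p(t)\rangle\quad\text{a.e.} \tag{8}$$
For a.e. $t$ and all $(w,\mu)\in X\times\mathbb R$,
$$-\langle w,\dot p(t)\rangle-\mu\dot\rho(t)\le\mathcal Dg_t(x^*(t))(w,\mu;p(t),\rho(t)). \tag{9}$$
For all $(w,\mu)$,
$$\langle w,p(T)\rangle+\mu\rho(T)\le\mathcal D_0h(x^*(T))(w,\mu;(\lambda_0,y^*),\eta). \tag{10}$$
Finally,
$$\langle C-G(x^*(T)),y^*\rangle\ge0. \tag{11}$$
If $Y$ is finite dimensional, the right side of (10) does not depend on $\eta$.

**Theorem 1** (Stationary pairs, including the free end case.) Assume that $X$ contains no isomorphic copy of $\ell^1$. Then every stationary pair has a multiplier with $\lambda_0=1$. □

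The hypothesis on $X$ holds in all reflexive spaces and in all spaces with separable dual. Condition (9) takes the place of Clarke's inclusion
$$-\dot p(t)\in\partial\langle g_t(\cdot),p(t)\rangle(x^*(t))\quad\text{a.e.} \tag{12}$$

The general end constrained case requires a constraint qualification, modelled on condition (17) of Seierstad (2000). Put $\beta(t):=(M_\phi+M_G)e^{L(T-t)}$. Consider the following conditions on a system pair $(x,u)$, a Lipschitz function $p$ and an element $y^*\in Y^*$.
$$|p(t)|\le\beta(t),\qquad-\langle w,\dot p(t)\rangle\le d^{\beta(t)}\big(g(t,\cdot,u(t)),x(t),p(t)\big)(w)\quad\text{for a.e. }t\text{ and all }w. \tag{13}$$
$$\sigma(u,u^*)\le\varepsilon',\qquad \int_J\langle g(t,x(t),v(t))-g(t,x(t),u(t)),p(t)\rangle\,dt\le\varepsilon'\quad\text{for all }v\in\mathcal U. \tag{14}$$
$$|y^*|=1,\qquad\langle C-G(x(T)),y^*\rangle\ge0,\qquad\langle w,p(T)\rangle\le\varepsilon'|w|+d^1(G,x(T),y^*)(w)\quad\text{for all }w. \tag{15}$$
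The qualification is:

> There are an $\varepsilon'>0$ and a compact set $K_0\subset Y$ such that (13)–(15) imply $\max_{y\in K_0}\langle y,y^*\rangle\ge\varepsilon'$. (16)

It holds automatically when $Y$ is finite dimensional.

**Theorem 2** (End constraint.) Assume that $X$ contains no isomorphic copy of $\ell^1$, that $(x^*,u^*)$ is optimal in (4), and that (16) holds. Then $(x^*,u^*)$ has a multiplier with $(\lambda_0,y^*)\neq0$. □

In Theorem 2, and in the free end case of Theorem 1, the function $p$ obtained also satisfies Seierstad's inequality (13) along $(x^*,u^*)$.

To state the converse, consider a problem with data $\tilde g,\tilde h$ satisfying (5), with any constants, and with the same $x_0$, $\mathcal U$ and $C$. Call it *subordinate* to (4) if
$$\begin{aligned}&\tilde g(t,x^*(t),u)=g(t,x^*(t),u)\ \text{ for all }t,u, &&\tilde h(x^*(T))=h(x^*(T)),\\ &\mathcal D\tilde g_t(x^*(t))\le\mathcal Dg_t(x^*(t))\ \text{ for a.e. }t, &&\mathcal D_0\tilde h(x^*(T))\le\mathcal D_0h(x^*(T)).\end{aligned}\tag{17}$$

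**Theorem 3** (Exactness in Hilbert space.) Let $X$ be a Hilbert space and let $Y$ be finite dimensional. Then $(x^*,u^*)$ has a multiplier with $\lambda_0=1$ if and only if it is stationary in some problem subordinate to (4). □

In this setting, therefore, (8)–(11) are the strongest necessary conditions for stationarity that use only the values of the data along $x^*$ and majorants for their derivatives $\mathcal D$ and $\mathcal D_0$.

**Theorem 4** (The role of $\ell^1$.) For an infinite dimensional separable space $X$, the following are equivalent.

(a) $X$ contains no isomorphic copy of $\ell^1$.

(b) In every free end problem in $X$, every optimal pair has a multiplier with $\lambda_0=1$.

(c) Clarke's conditions (8), (12) and $p(T)=\phi$ hold at the optimal pairs of every free end problem in which $\phi$ is linear and $g(t,x,u)$ depends on $x$ only through one number $\langle x,v(t)\rangle$, where $v(t)\in X^*$. □

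**Remark 1** (The adjoint equation is linear.) By Lemma 1 below, (9) says that, for a.e. $t$,
$$-\dot p=B_{11}p+B_{12}\rho,\qquad-\dot\rho=B_{21}p+B_{22}\rho, \tag{18}$$
where $B=B(t)$ is a bounded operator on $X^*\times\mathbb R$ whose bilinear form is majorized by $\mathcal Dg_t(x^*(t))$. In particular, $B_{11}q\in\partial\langle g_t(\cdot),q\rangle(x^*(t))$ for every $q$. In Hilbert space $B(t)$ can be chosen measurable, see the proof of Theorem 3. If also $\rho(T)=0$, elimination of $\rho$ gives Clarke's equation with a memory kernel of rank at most one:
$$-\dot p(t)=B_{11}(t)p(t)+B_{12}(t)\int_t^T e^{\int_t^sB_{22}}\,B_{21}(s)p(s)\,ds .$$

**Remark 2** (When the extra multiplier can be dropped.) Put
$$\chi_1(t):=\sup_{|w|\le1}\mathcal Dg_t(x^*(t))(w,0;0,1),\qquad\chi_2(t):=\mathcal Dg_t(x^*(t))(0,1;p(t),0).$$
By (18), $-\dot p$ lies within $\chi_1\rho$ of the set in (12), and $|\dot\rho|\le\chi_2+\kappa L\rho$. The compactness assumption in Remark 5 of Seierstad (2000) gives $\chi_1=0$. By Lebourg's mean value theorem, $\chi_2(t)=0$ if the generalized gradients of $\langle g_t(\cdot),p(t)\rangle$ near $x^*(t)$ lie in one norm-compact set.

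Suppose that $h$ is $C^1$ and $Y$ is finite dimensional. Then (10) gives $\rho(T)=0$, so (12) always holds up to an error $O(T-t)$. It holds exactly if, for some $t_0\in J$, we have $\chi_1=0$ before $t_0$ and $\chi_2=0$ after $t_0$.

**Remark 3** (An example.) Let $X=\ell^2$, with unit vectors $a_n$. There is a Lipschitz map $f:X\to X$ with $f(0)=0$ and
$$\mathcal Df(0)(w,\mu;q,r)=|\mu q_1-rw_1| \tag{19}$$
for which the following holds. Maximize $x_1(T)$ subject to
$$\dot x=f(x)+\varepsilon u\,1_{[0,1/4]}(t)\,a_1,\qquad x(0)=0,\qquad u\in[0,1],$$
where $\varepsilon>0$ is small, and let $u^*=0$.

(i) For $T=\pi$, $u^*$ is optimal, with $p=\cos(T-t)a_1$ and $\rho=\sin(T-t)$. Clarke's conditions fail.

(ii) For $T=3/2$, $u^*$ satisfies Seierstad's conditions (8), (13) and $p(T)=a_1$. Theorem 1 shows that it is not optimal.

**Remark 4** (Arbitrary separable spaces.) Fix a separable subspace $Z_0\subset X^*$. In the definition of null sequences, replace weak convergence of $e_k$ by the requirement that $\langle e_k,q\rangle\to0$ for all $q\in Z_0$. With this change, Theorems 1 and 2 hold without the hypothesis on $\ell^1$.

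**Remark 5** (Evolution equations.) Let $X$ be a Hilbert space and $S(t)$ a strongly continuous contraction semigroup. In the free end problem, replace (3) by
$$x(t)=S(t)x_0+\int_0^tS(t-s)g(s,x(s),u(s))\,ds .$$
An optimal pair then satisfies (8) and (10) with $\lambda_0=1$, where
$$p(t)=S(T-t)^*p(T)+\int_t^TS(s-t)^*\zeta(s)\,ds .$$
Here $\langle w,\zeta(t)\rangle-\mu\dot\rho(t)$ is majorized as in (9), except that the supremum of (1) is taken over all null sequences with $e_k=e_k^*$. The semigroup need not be compact.

## 5. Proofs

The necessity proofs have three steps. The data are mollified, Ekeland's (1974) principle produces approximate extremals of the mollified problems, and a limit is taken. The new point is the third step, Lemma 3. Below, $f^n$ denotes the mollification of a Lipschitz map $f$ given by Lemma A in the Appendix. The map $g$ is mollified in $x$ only.

**Lemma 1** Let $f:X\to Z$ be Lipschitz.

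(a) Let $y_k\to x$, $n_k\to\infty$, $v_k\in X$ and $z_k^*\in Z^*$. There are $y_k'\to x$ and $\lambda_k\to0^+$ such that
$$\langle\nabla f^{n_k}(y_k)v_k,z_k^*\rangle\le\langle\Delta f(y_k',\lambda_k)v_k,z_k^*\rangle+1/k .$$

(b) Let $D$ be $\mathcal D_0f(x)$, or $\mathcal Df(x)$ if $Z=X$ and linked sequences exist. Let $\mathcal J$ be the set of bilinear forms $B\le D$ on $(X\times\mathbb R)\times(Z^*\times\mathbb R)$. Every linear functional majorized by $D(\cdot\,;q,r)$ equals $B(\cdot\,;q,r)$ for some $B\in\mathcal J$.

*Proof* (a) Choose $\lambda_k<1/k$ so that $\langle\Delta f^{n_k}(y_k,\lambda_k)v_k,z_k^*\rangle$ is within $1/k$ of the left side. This number is a mean of the numbers $\langle\Delta f(y_k+\xi,\lambda_k)v_k,z_k^*\rangle$ with $|\xi|\le1/n_k$. One of them is at least the mean.

(b) The set $\mathcal J$ is convex, uniformly bounded, and compact for pointwise convergence. Fix $(w,\mu;q,r)$ and a sequence along which the expression in (1) converges, say to $\ell$. Choose $n_k\ge k$ so large that replacing $f$ by $f^{n_k}$ changes the $k$th term by at most $1/k$. By the mean value theorem there are $\bar y_k\to x$ such that the bilinear forms
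$$B_k(w',\mu';q',r'):=\langle\nabla f^{n_k}(\bar y_k)(w'+\mu'e_k),\,q'+r'e_k^*\rangle$$
satisfy $B_k(w,\mu;q,r)\to\ell$. By (a), every pointwise cluster point of $B_k$ lies in $\mathcal J$.

Hence $D(\cdot\,;q,r)$ is the support function of the weak\* compact convex set $\{B(\cdot\,;q,r):B\in\mathcal J\}$. The assertion follows by separation. □

A *smooth extremal* is a quintuple $(n,u,x,p,z^*)$ of the following kind. We have $u\in\mathcal U$ and $z^*=(\alpha,y^*)\in\mathbb R\times Y^*$, the function $x$ solves (3) with $g^n$ in place of $g$, and, with $A(t):=\nabla g^n(t,x(t),u(t))$,
$$\langle w,p(s)-p(s')\rangle=\int_s^{s'}\langle A(t)w,p(t)\rangle\,dt,\qquad p(T)=\nabla h^n(x(T))^*z^*. \tag{20}$$
By Gronwall's inequality,
$$|p(t)|\le(|\alpha|M_\phi+|y^*|M_G)e^{L(T-t)},\qquad |x(t)-x^v(t)|\le c\,(1/n+\sigma(u,v))\quad\text{for all }v\in\mathcal U. \tag{21}$$
The extremal has *error at most $\varepsilon$ for the control $v$* if
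$$\langle g^n(t,x(t),v(t))-g^n(t,x(t),u(t)),p(t)\rangle\le\varepsilon\quad\text{a.e.}$$

**Lemma 2** Let $\mathcal V\subset\mathcal U$ satisfy (6), let $\Theta:\mathbb R\times Y\to\mathbb R$ be concave and Lipschitz, and let $\varepsilon>0$. Suppose that $\bar u$ is a local maximizer in $\mathcal V$ of
$$\Theta(h(x^u(T)))-\varepsilon\sigma(u,\bar u).$$
Then there are smooth extremals $(n_k,u_k,x_k,p_k,z_k^*)$, of error at most $2\varepsilon$ for all $v\in\mathcal V$, with $n_k\to\infty$ and $\sum_k\sigma(u_k,\bar u)<\infty$. Each $z_k^*$ is a value of $\nabla\Theta^{n_k}$, and $z_k^*$ converges weakly\* to a supergradient of $\Theta$ at $h(x^{\bar u}(T))$.

*Proof* Let $I(u):=\Theta(h(x^u(T)))$, and let $I_n(u)$ be the same expression with $\Theta$, $h$ and $g$ mollified. These functions are continuous in $u$, and $|I_n-I|\le c/n$ uniformly.

On a small closed ball about $\bar u$, the control $\bar u$ therefore maximizes $I_n-\varepsilon\sigma(\cdot,\bar u)$ to within $2c/n$. Put $\delta_n:=(2c/n)^{1/2}$. Ekeland's principle gives a $u_n$ with $\sigma(u_n,\bar u)\le\delta_n$ that maximizes $I_n-\varepsilon\sigma(\cdot,\bar u)-\delta_n\sigma(\cdot,u_n)$ on the ball. For large $n$, the triangle inequality shows that $u_n$ is a local maximizer of $I_n-2\varepsilon\sigma(\cdot,u_n)$.

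Lemma B now yields a smooth extremal of error at most $2\varepsilon$, with $z_n^*=\nabla\Theta^n(z_n)$ and $z_n:=h^n(x_n(T))$. Since $\Theta^n$ is concave,
$$\Theta^n(z)\le\Theta^n(z_n)+\langle z-z_n,z_n^*\rangle\quad\text{for all }z.$$
As $z_n\to h(x^{\bar u}(T))$ in norm, this inequality passes to weak\* limits of $z_n^*$. Take a subsequence. □

**Lemma 3** Assume that $X$ contains no copy of $\ell^1$. Let $(n_k,u_k,x_k,p_k,z_k^*)$ be smooth extremals with
$$n_k\to\infty,\qquad\sum_k\sigma(u_k,\bar u)<\infty,\qquad z_k^*=(\alpha_k,y_k^*)\to^*(\lambda_0,y^*).$$
Put $\bar x:=x^{\bar u}$. There are $p$, $\rho$ and $\eta$ with the following properties.

(a) Conditions (9) and (10) hold with $(\bar x,\bar u)$ in place of $(x^*,u^*)$.

(b) If, for a control $v$ and all large $k$, the $k$th extremal has error at most $\varepsilon_k$, and $\varepsilon_k\to\varepsilon$, then
$$\langle g(t,\bar x(t),v(t))-g(t,\bar x(t),\bar u(t)),p(t)\rangle\le\varepsilon\quad\text{a.e.}$$

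(c) If $0\le\alpha_k\le1$ and $|y_k^*|\le1$, then (13) holds along $(\bar x,\bar u)$, and
$$\langle w,p(T)\rangle\le\lambda_0M_\phi|w|+d^1(G,\bar x(T),y^*)(w)\quad\text{for all }w.$$

*Proof* By (21), $x_k\to\bar x$ uniformly. For a.e. $t$ we have $u_k(t)=\bar u(t)$ for all large $k$. Write $A_k(t):=\nabla g^{n_k}(t,x_k(t),u_k(t))$.

*The functions $p$ and $\rho$.* The $p_k$ are uniformly bounded and have a common Lipschitz rank $\gamma$. Passing to a subsequence, we may assume that $p_k(t)\to^*p(t)$ for all $t$, where $p$ has rank $\gamma$. The functions $q_k:=p_k-p$ have rank $2\gamma$. By the Arzelà–Ascoli theorem we may also assume that $|q_k(\cdot)|\to\rho$ uniformly, where $\rho$ has rank $2\gamma$. Finally, we may assume that $|y_k^*-y^*|\to\eta$.

*Linked sequences.* Let $J_0$ be a countable dense subset of $J$ containing $T$, and let $\tau\in J_0$. If $\rho(\tau)>0$, put $e_k^{*\tau}:=q_k(\tau)/|q_k(\tau)|$ for large $k$. If $\rho(\tau)=0$, let $e_k^{*\tau}$ be any weak\* null sequence of unit vectors. (For instance, take functionals vanishing on the first $k$ terms of a dense sequence in $X$.) In both cases
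$$e_k^{*\tau}\to^*0,\qquad|q_k(\tau)-\rho(\tau)e_k^{*\tau}|\to0 .$$

If $X$ is a Hilbert space, put $e_k^\tau:=e_k^{*\tau}$. Otherwise, choose $a_k^\tau$ in the unit ball of $X$ with $\langle a_k^\tau,e_k^{*\tau}\rangle\to1$. By Rosenthal (1974), every bounded sequence in a space without $\ell^1$ has a weakly Cauchy subsequence. After a diagonal selection, all the sequences $(a_k^\tau)_k$ are weakly Cauchy.

For fixed $j$ and $\tau,s\in J_0$, the numbers $\langle a_j^\tau,e_k^{*\tau}\rangle$ and $\langle a_j^\tau,q_k(s)\rangle$ tend to $0$ as $k\to\infty$. These are countably many conditions, so they remain true with $j=j(k)$, provided $j(k)\to\infty$ slowly enough. Put
$$e_k^\tau:=a_k^\tau-a_{j(k)}^\tau .$$
This sequence is weakly null, and $(e_k^\tau,e_k^{*\tau})$ is a linked null sequence. Furthermore, $\langle e_k^\tau,p_k(s)\rangle=\langle a_k^\tau,q_k(s)\rangle+o(1)$ for $s\in J_0$. Hence, for both kinds of space,
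$$\limsup_k\langle e_k^\tau,p_k(s)\rangle\le\rho(s)\quad(s\in J_0),\qquad\lim_k\langle e_k^\tau,p_k(\tau)\rangle=\rho(\tau). \tag{22}$$
The Lipschitz bounds give, uniformly in $t$,
$$|p_k(t)-p(t)-\rho(t)e_k^{*\tau}|\le4\gamma|t-\tau|+o(1). \tag{23}$$

*The adjoint inequality.* Fix $(w,\mu)$ and define
$$\Lambda(t):=\sup_{\tau\in J_0}\ \limsup_k\ \big\langle A_k(t)(w+\mu e_k^\tau),\ p(t)+\rho(t)e_k^{*\tau}\big\rangle .$$
This function is bounded and measurable. By Lemma 1(a), for a.e. $t$ it is at most the right side of (9), taken along $(\bar x,\bar u)$.

Let $s<s'$ belong to $J_0$. Choose $\tau=s$ if $\mu\ge0$, and $\tau=s'$ if $\mu<0$. In either case (22) gives
$$\mu(\rho(s)-\rho(s'))\le\liminf_k\ \mu\langle e_k^\tau,p_k(s)-p_k(s')\rangle .$$
Using (20), (23) and Fatou's lemma, we obtain
$$\begin{aligned}\langle w,p(s)-p(s')\rangle+\mu(\rho(s)-\rho(s'))&\le\liminf_k\int_s^{s'}\langle A_k(t)(w+\mu e_k^\tau),p_k(t)\rangle\,dt\\&\le\int_s^{s'}\Lambda(t)\,dt+c\,(s'-s)^2 .\end{aligned}$$
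By continuity, the first expression is at most the last for all $s<s'$. Differentiation gives $-\langle w,\dot p\rangle-\mu\dot\rho\le\Lambda$ a.e. Both sides of (9) are continuous in $(w,\mu)$, and $X$ is separable. So one null set serves for all $(w,\mu)$, and (9) is proved.

*The terminal condition.* There is a weak\* null sequence $e_k^*$ in the unit ball of $\mathbb R\times Y^*$ such that $z_k^*-(\lambda_0,y^*)-\eta e_k^*\to0$ in norm. By (22) and (20),
$$\langle w,p(T)\rangle+\mu\rho(T)=\lim_k\langle\nabla h^{n_k}(x_k(T))(w+\mu e_k^T),z_k^*\rangle .$$
Lemma 1(a) now gives (10).

*The remaining assertions.* For a.e. $t$, the velocities in the definition of the error converge in norm, while $p_k(t)\to^*p(t)$. This proves (b).

In (c), $|p_k(t)|\le\beta(t)$ by (21). From (20) and Fatou's lemma, $-\langle w,\dot p(t)\rangle\le\limsup_k\langle A_k(t)w,p_k(t)\rangle$ a.e. By Lemma 1(a), the right side is at most the derivative in (13). Again one null set serves for all $w$. The estimate at $T$ follows from Lemma 1(a) applied to $G$. □

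**Proof of Theorem 1** The set $\{b_u:u\in\mathcal U\}$ is separable in $L_1(J,X)$. Let $b_{v^i}$, $i=1,2,\dots$, be dense in it. By Lusin's theorem there are increasing compact sets $K_m\ni0$ such that
$$\operatorname{meas}\{t:b_{v^i}(t)\notin K_m\}\le1/m\quad\text{for }i\le m.$$

Put $\Theta(a,y):=a-\nu\operatorname{dist}(y,C)$. By (7), Lemma 2 applies with $\mathcal V=\mathcal U_{K_m}$, $\bar u=u^*$ and $\varepsilon=1/m$. All gradients of $\Theta^n$ have the form $(1,y^*)$ with $|y^*|\le\nu$. The same is true of the supergradients of $\Theta$ at $h(x^*(T))$, and these satisfy (11).

For each $m$, select a smooth extremal from Lemma 2 with $n\ge m$, with $\sigma(u,u^*)\le2^{-m}$, and with $z^*$ within $2^{-m}$ of such a supergradient. The last distance refers to a fixed metric for the weak\* topology on the bounded set in question. Along a subsequence, the selected $z^*$ converge weakly\* to some $(1,y^*)$ satisfying (11). Lemma 3(a) gives (9) and (10).

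Let $v$ equal $v^i$ where $b_{v^i}(t)\in K_m$, and $u^*$ elsewhere. Then $v\in\mathcal U_{K_{m'}}$ for all $m'\ge m$, so Lemma 3(b) gives $\langle b_v,p\rangle\le0$ a.e. Letting $m\to\infty$, we get $\langle b_{v^i},p\rangle\le0$ a.e. By density, (8) holds for all $u\in\mathcal U$. □

**Proof of Theorem 2** Put $\varepsilon_m:=2^{-m}$ and
$$\Theta_m(a,y):=-\max\big(0,\phi(x^*(T))+\varepsilon_m^2-a\big)-\operatorname{dist}(y,C).$$
By optimality, $\Theta_m(h(x^u(T)))<0$ for all $u\in\mathcal U$, and the value at $u^*$ is $-\varepsilon_m^2$. Ekeland's principle gives a system pair $(\bar x_m,\bar u_m)$ with $\sigma(\bar u_m,u^*)\le\varepsilon_m$ that maximizes $\Theta_m(h(x^u(T)))-\varepsilon_m\sigma(u,\bar u_m)$.

Apply Lemma 2 with $\mathcal V=\mathcal U$. The gradients $(\alpha,y^*)$ of the mollifications of $\Theta_m$ satisfy $0\le\alpha\le1$ and $|y^*|\le1$. Let $(\bar\alpha_m,\bar y_m^*)$ be the limiting supergradient. The supergradient inequality gives
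$$\langle C-G(\bar x_m(T)),\bar y_m^*\rangle\ge\operatorname{dist}(G(\bar x_m(T)),C)\ge0. \tag{24}$$
One of the two terms of $\Theta_m$ is negative at $h(\bar x_m(T))$. If the first is, then $\bar\alpha_m=1$. If the second is, then (24) gives $|\bar y_m^*|=1$. Let $\bar p_m$ be the function that Lemma 3 associates with the sequence from Lemma 2.

From the $m$th sequence, select a smooth extremal with $n\ge m$, with $\sigma(u,\bar u_m)\le\varepsilon_m$, and with $z^*$ within $\varepsilon_m$ of $(\bar\alpha_m,\bar y_m^*)$ in the weak\* metric. Pass to a subsequence along which $(\bar\alpha_m,\bar y_m^*)\to^*(\lambda_0,y^*)$. Lemma 3, applied to the selected extremals with $\bar u=u^*$, gives (8), (9), (10) and (13). Condition (11) is the limit of (24).

Suppose that $\lambda_0=0$. Then $\bar\alpha_m\to0$, so $|\bar y_m^*|=1$ for large $m$. By (24) and Lemma 3(b),(c), the quadruple $(\bar x_m,\bar u_m,\bar p_m,\bar y_m^*)$ satisfies (13)–(15) for large $m$. Thus $\max_{y\in K_0}\langle y,\bar y_m^*\rangle\ge\varepsilon'$. A bounded weak\* convergent sequence converges uniformly on $K_0$, so $y^*\ne0$. □

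The converse rests on hiding one additional coordinate in a Hilbert space, in a direction that turns slowly as the origin is approached. The device is related to the logarithmic spiral of John (1961).

Let $X$ be a Hilbert space with orthonormal basis $a_1,a_2,\dots$, and let $\hat X:=X\oplus\mathbb R$. Put $\omega(s):=2/(1+\log^+(1/s))$. This function is nondecreasing and tends to $0$ as $s\to0$.

**Lemma 4** There are unitary maps $V(s):X\to\hat X$, $s>0$, locally Lipschitz in $s$, with $\|V'(s)\|\le\omega(s)/s$ a.e., such that for each $i$ we have $V(s)a_i=(a_i,0)$ for all small $s$.

Moreover, let $N(s)$ be any locally Lipschitz family of operators on $X$ with $\|N'(s)\|\le M\omega(s)/s$. Put $F(x):=N(|x|)x$ and $F(0):=0$. Then
$$|F(x')-F(x)-N(s)(x'-x)|\le M\omega(s)|x'-x|,\qquad s:=\max(|x|,|x'|)>0. \tag{25}$$

*Proof* Define $W(1)a_1:=(0,1)$ and $W(1)a_i:=(a_{i-1},0)$ for $i>1$. For $\theta\in[0,1]$ put $W(n+\theta):=W(n)R_n(\theta)$, where $R_n(\theta)$ rotates the plane of $a_n,a_{n+1}$ through the angle $\theta\pi/2$, so that $R_n(1)a_n=a_{n+1}$.

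By induction, $W(n)a_i$ equals $(a_i,0)$ for $i<n$, equals $\pm(0,1)$ for $i=n$, and equals $(a_{i-1},0)$ for $i>n$. So $W$ is Lipschitz of rank $\pi/2$, and $W(\theta')a_i=(a_i,0)$ for all $\theta'\ge i+1$. Take
$$V(s):=W\big(1+\log(1+\log^+(1/s))\big).$$

To prove (25), we may assume that $0<|x|\le|x'|=s$. The left side is
$$|(N(s)-N(|x|))x|\le|x|\int_{|x|}^sM\omega(s')\,\frac{ds'}{s'}\le M\omega(s)(s-|x|).\qquad\square$$

Note that $V(s)w\to(w,0)$ as $s\to0$, uniformly for $w$ in compact sets.

**Proof of Theorem 3** If the pair is stationary in a subordinate problem, Theorem 1 gives a multiplier for that problem with $\lambda_0=1$. By (17), it is a multiplier for (4).

Conversely, let a multiplier with $\lambda_0=1$ be given, and write $\hat p:=(p,\rho)$.

*Choice of operators.* For fixed arguments, $\mathcal Dg_t(x^*(t))$ is measurable in $t$. Indeed, it is the infimum over $n$ of the supremum of the quotient in (1) over
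$$|y-x^*(t)|<1/n,\qquad0<\lambda<1/n,\qquad e=e^*,\quad|e|=1,\quad|\langle e,a_i\rangle|<1/n\ \ (i\le n),$$
and each supremum can be restricted to a countable set of triples $(y-x^*(t),\lambda,e)$.

By (9) and Lemma 1(b), for a.e. $t$ there is an operator $\hat A$ on $\hat X$ such that
$$\langle\hat A\zeta,\zeta'\rangle\le\mathcal Dg_t(x^*(t))(\zeta;\zeta')\quad\text{for all }\zeta,\zeta'\in\hat X,\qquad-\frac{d\hat p}{dt}(t)=\hat A^*\hat p(t). \tag{26}$$
The inequality implies $\|\hat A\|\le L$. The operators of norm at most $L$ form a compact metrizable set in the weak operator topology. The pairs $(t,\hat A)$ satisfying (26) form a product measurable set, since countably many $\zeta,\zeta'$ suffice. By the von Neumann–Aumann selection theorem (Castaing and Valadier (1977), Theorem III.22), there is a measurable choice $\hat A(t)$. Put $\hat A(t)=0$ on the exceptional null set.

Similarly, (10) and Lemma 1(b) give a bounded operator $\hat M:\hat X\to\mathbb R\times Y$ with
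$$\langle\hat M\zeta,z^*\rangle\le\mathcal D_0h(x^*(T))(\zeta;z^*,0)\quad\text{for all }\zeta,z^*,\qquad\hat M^*(1,y^*)=\hat p(T).$$

*The new problem.* Put $\Psi(x):=V(|x|)x$ and $f_t(x):=V(|x|)^*\hat A(t)V(|x|)x$, both being $0$ at $x=0$. Define
$$\tilde g(t,x,u):=g(t,x^*(t),u)+f_t(x-x^*(t)),\qquad\tilde h(x):=h(x^*(T))+\hat M\Psi(x-x^*(T)).$$
By (25), these data satisfy (5). The two equalities in (17) are clear.

*The inequalities in (17).* Let $y_k\to0$ and $\lambda_k\to0^+$, and let $e_k$ be weakly null unit vectors. By (25) there are $s_k\to0^+$ such that
$$\langle\Delta f_t(y_k,\lambda_k)(w+\mu e_k),q+re_k\rangle=\langle\hat A(t)V(s_k)(w+\mu e_k),V(s_k)(q+re_k)\rangle+o(1).$$
Write $V(s_k)e_k=(v_k,\theta_k)$, so that $|v_k|^2+\theta_k^2=1$. For fixed $i$ and large $k$ we have $\langle v_k,a_i\rangle=\langle e_k,a_i\rangle$, so $v_k$ is weakly null. The last display equals
$$\big\langle\hat A(t)(w+\mu v_k,\mu\theta_k),\ (q+rv_k,r\theta_k)\big\rangle+o(1). \tag{27}$$
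By (26), this is at most
$$\mathcal Dg_t(x^*(t))(w+\mu v_k,\mu\theta_k;\ q+rv_k,r\theta_k)+o(1).$$

For each $k$, take a late term of a sequence that nearly attains this derivative. We obtain a point $y_k'$ within $1/k$ of $x^*(t)$, a number $\lambda_k'\in(0,1/k)$, and a unit vector $e_k'$ whose inner products with $v_k,a_1,\dots,a_k$ are less than $1/k$ in modulus, such that (27) is at most
$$\langle\Delta g_t(y_k',\lambda_k')(w+\mu e_k''),\ q+re_k''\rangle+o(1),\qquad e_k'':=v_k+\theta_ke_k' .$$
The sequence $e_k''$ is weakly null and $|e_k''|\to1$. Normalizing it changes the last expression by $o(1)$. Hence $\mathcal Df_t(0)\le\mathcal Dg_t(x^*(t))$, which is the first inequality in (17).

The second follows in the same way with $\hat M$ in place of $\hat A(t)$. In that case $|e_k|\le1$, $|e_k'|\le1$ and $\limsup|e_k''|\le1$, and the terms containing $e_k^*$ vanish in the limit because $Y$ is finite dimensional.

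*Stationarity.* Let $u\in\mathcal U_K$, and let $x$ be the corresponding solution of the new system. Put
$$\xi:=x-x^*,\qquad z:=\Psi(\xi),\qquad\delta:=\int_J|b_u|\,dt .$$
Then $\dot\xi=f_t(\xi)+b_u$ and $\xi(0)=0$. Gronwall's inequality gives $|\xi|\le c\delta$ and $\int_J|\dot\xi|\,dt\le c\delta$.

At a.e. $t$ with $\xi(t)\neq0$, (25) gives $|\dot z-V(|\xi|)\dot\xi|\le\omega(|\xi|)|\dot\xi|$. Since $V(|\xi|)f_t(\xi)=\hat A(t)z$, it follows that
$$|\dot z-\hat A(t)z-(b_u,0)|\le\omega(|\xi|)|\dot\xi|+|V(|\xi|)b_u-(b_u,0)| .$$
At a.e. $t$ with $\xi(t)=0$, all of $\dot\xi$, $\dot z$ and $b_u$ vanish, so the left side is $0$.

Put $\omega_K(s):=\sup\{|V(s')b-(b,0)|:b\in K,\ 0<s'\le s\}$. This tends to $0$ with $s$. Integrate the derivative of $\langle z,\hat p\rangle$, using the adjoint equation in (26) and the fact that $b_u=0$ where $u=u^*$. The result is
$$\langle z(T),\hat p(T)\rangle\le\int_J\langle b_u,p\rangle\,dt+c\,\omega(c\delta)\,\delta+c\,\omega_K(c\delta)\,\sigma(u,u^*). \tag{28}$$
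By (8), and since $\delta\le c\,\sigma(u,u^*)$, the right side is at most $o(\sigma(u,u^*))$. The left side equals
$$\tilde\phi(x(T))-\tilde\phi(x^*(T))+\langle\tilde G(x(T))-G(x^*(T)),y^*\rangle .$$
By (11), the last term is at least $-|y^*|\operatorname{dist}(\tilde G(x(T)),C)$. Thus (7) holds in the new problem with $\nu=|y^*|$. □

**Proof of Theorem 4** (a) ⇒ (b) is contained in Theorem 1.

(b) ⇒ (c). For the systems in (c) we have $\langle e_k,v(t)\rangle\to0$, so (1) does not depend on $\mu$ when $f=g_t$. Taking $w=0$ and $\mu=\pm1$ in (9) gives $\dot\rho=0$. Since $\phi$ is linear, (10) gives $\rho(T)=0$ and $p(T)=\phi$. So $\rho=0$, and (9) with $\mu=0$ yields (12).

(c) ⇒ (a). Suppose that $a_{-1},a_0,a_1,a_2,\dots$ is a sequence in $X$ equivalent to the unit vector basis of $\ell^1$. Let $a_{-1}^*,a_0^*\in X^*$ extend the first two coordinate functionals. Let $r_n$ be the Rademacher functions on $[0,1]$.

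The formulas $Ra_{-1}=Ra_0=0$ and $Ra_n=r_n$ $(n\ge1)$ define a bounded operator from the closed span into $L_\infty[0,1]$. Every such operator has a bounded extension to $X$, because $L_\infty$ is injective (Albiac and Kalton (2006), Section 4.3). Since $X$ is separable, there is a bounded function $v:[0,1]\to X^*$ such that, for each $x$, $Rx=\langle x,v(\cdot)\rangle$ a.e.

Define the Lipschitz curve
$$F(s):=\sum_{n\ge1}\operatorname{meas}\big((-\infty,s]\cap(2^{-n},2^{-n+1}]\big)\,a_n .$$
If $2^{-n}<s\le2^{-n+1}$, the coefficient of $a_{n+1}$ is $2^{-n-1}\ge s/4$. Integrating $RF(s)$ against $r_{n+1}$ shows that $\|RF(s)\|_{L_1}\ge s/4$ for $s\in[0,1]$.

Let $J=[0,3]$, $x_0=0$ and $\phi=a_{-1}^*+a_0^*/8$. Let $\mathcal U$ consist of all measurable functions into $[0,1]$, and put
$$g(t,x,u):=\begin{cases}u\,a_0,&0\le t<1,\\ F(\langle x,a_0^*\rangle),&1\le t<2,\\ -|\langle x,v(t-2)\rangle|\,a_{-1},&2\le t\le3.\end{cases}$$
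This problem is of the type in (c). With $s:=\int_0^1u\,dt$ we get $x(2)=sa_0+F(s)$, and
$$\phi(x(3))=s/8-\|RF(s)\|_{L_1}\le-s/8 .$$
So $u^*=0$, $x^*=0$ is optimal.

Suppose that $p$ satisfies (12) and $p(3)=\phi$. On $[2,3]$ we have $\dot p(t)=\theta(t)v(t-2)$, where $\theta(t)=\langle a_1,\dot p(t)\rangle r_1(t-2)$ is integrable. Hence $\langle a_0,p(2)\rangle=1/8$, and
$$\langle a_n,p(2)\rangle=-\int_0^1\theta(t+2)r_n(t)\,dt\to0\quad\text{as }n\to\infty .$$
On $[1,2]$, $\dot p(t)$ is a multiple of $a_0^*$, so $\langle a_n,p(t)\rangle=\langle a_n,p(2)\rangle$ for $n\ge1$. These numbers are the slopes of $s\mapsto\langle F(s),p(t)\rangle$ on the intervals $(2^{-n},2^{-n+1})$. They tend to $0$, so the generalized gradient of this function at $0$ is $\{0\}$.

Therefore $p$ is constant on $[0,2]$, and $\langle a_0,p(t)\rangle=1/8>0$ on $[0,1]$. This contradicts (8) for $u=1$, so (c) fails. □

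The step (b) ⇒ (c) used only the weak convergence of $e_k$. So the failure in spaces containing $\ell^1$ persists if the link is dropped, or if bounded nets replace sequences.

**Proof of Remark 3** Put $\hat A(w,\mu):=(\mu a_1,-w_1)$ and $f(x):=V(|x|)^*\hat AV(|x|)x$. Expression (27) becomes $\theta_k(\mu q_1-rw_1)+o(1)$ with $|\theta_k|\le1$. We get $\theta_k\to\pm1$ by taking $|y_k|=1/k$, $\lambda_k=1/k^2$ and $e_k=\pm V(1/k)^*(0,1)$. This proves (19).

(i) The function $\hat p=(\cos(T-t)a_1,\sin(T-t))$ solves $-d\hat p/dt=\hat A^*\hat p$, so (28) applies. For small $\varepsilon$, the term with $\omega_K$ vanishes, and $\langle z(T),\hat p(T)\rangle=x_1(T)$. Since $p_1\le-1/2$ on $[0,1/4]$,
$$x_1(T)\le-\delta/2+c\,\omega(c\delta)\,\delta\le0 .$$
So $u^*$ is optimal. By (19) with $\mu=r=0$, the set in (12) is $\{0\}$. Clarke's conditions thus force $p=a_1$, which violates (8).

(ii) By (9), (10) and (19), a multiplier with $\lambda_0=1$ satisfies
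$$(p_1,\rho)(T)=(1,0),\qquad(\dot p_1,\dot\rho)=\theta(t)(\rho,-p_1),\qquad|\theta|\le1 .$$
Hence $p_1(t)\ge\cos(T-t)>0$, and (8) fails.

On the other hand, (19) gives $d^\beta(f,0,q)(w)\ge(\beta^2-|q|^2)^{1/2}|w_1|$. Every Lipschitz rank of $f$ near $0$ is at least $1$, so $\beta(t)\ge e^{T-t}$. Take $p:=p_1a_1$ with $p_1(t):=1-\frac13(2(T-t))^{3/2}$. Then $|p_1|\le1$ and
$$\dot p_1^{\,2}=2(T-t)\le e^{2(T-t)}-1,$$
so (13) holds. Since $p_1<0$ on $[0,1/4]$, (8) holds too. □

**Proof of Remark 4** In Lemma 3, replace Rosenthal's theorem by a diagonal selection that makes $\langle a_k^\tau,q\rangle$ converge for every $q$ in the separable space spanned by $Z_0$ and $p(J)$. The proof of (22) tests $e_k^\tau$ only against such $q$. Nothing else changes. □

**Proof of Remark 5** By the dilation theorem (Sz.-Nagy and Foias (1970), Chapter I), there is a strongly continuous unitary group $\Gamma(t)$ on a separable Hilbert space $X'\supset X$ such that $S(t)=P\Gamma(t)|_X$ for $t\ge0$. Here $P$ is the orthogonal projection onto $X$. The mild solution is $x(t)=P\Gamma(t)\xi(t)$, where
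$$\dot\xi=\Gamma(-t)g(t,P\Gamma(t)\xi,u),\qquad\xi(0)=x_0 .$$

Apply Theorem 1 to this equation, obtaining functions $\pi$ and $\rho$. Put $p(t):=P\Gamma(t)\pi(t)$ and $\zeta(t):=-\Gamma(t)\dot\pi(t)$. The right sides of (9) and (10) depend on $w$ only through $P\Gamma(t)w$ and $P\Gamma(T)w$, respectively. So $\zeta(t)$ and $\Gamma(T)\pi(T)$ belong to $X$.

Since $P\Gamma(-s)|_X=S(s)^*$ for $s\ge0$, the formula for $p$ follows. The inequalities follow because $P\Gamma(t)$ maps weakly null sequences in the unit ball of $X'$ to such sequences in $X$. □

## Appendix

The two lemmas below are variants of Lemma 1 and Theorem 1 in Seierstad (2000).

**Lemma A** Let $E$ be a separable Banach space. For each $n$ there is a probability measure $\pi_n$, carried by a compact subset of $\{|\xi|\le1/n\}$, with the following property. If $f:E\to Z$ is Lipschitz of rank $M$, then
$$f^n(x):=\int f(x+\xi)\,d\pi_n(\xi)$$
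is Lipschitz of rank $M$ and everywhere Gâteaux differentiable, and $|f^n-f|\le M/n$.

*Proof* Let $a_i$ be unit vectors with dense span. Let $\pi_n$ be the distribution of $\sum_it_ia_i$, where the $t_i$ are independent and $t_i$ has a smooth density supported in $[-2^{-i}/n,2^{-i}/n]$. The two estimates are immediate.

For fixed $x$ and $m$, the map $(s_1,\dots,s_m)\mapsto f^n(x+\sum_{i\le m}s_ia_i)$ is the convolution of a continuous function with a smooth kernel of compact support. So the directional derivative of $f^n$ at $x$ exists and is linear on a dense subspace. The difference quotients are Lipschitz of rank $M$ in the direction, so the same holds on all of $E$. □

**Lemma B** Let $g$ satisfy (5) and be Gâteaux differentiable in $x$. Let $\Phi:X\to\mathbb R$ be Lipschitz and Gâteaux differentiable, and let $\mathcal V\subset\mathcal U$ be closed under switching. Suppose that $\bar u$, with trajectory $\bar x$, is a local maximizer in $\mathcal V$ of $\Phi(x^u(T))-\varepsilon\sigma(u,\bar u)$.

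Put $A(t):=\nabla g(t,\bar x(t),\bar u(t))$. Then there is a function $p$ that satisfies the integral identity in (20) and $p(T)=\nabla\Phi(\bar x(T))$, such that for each $v\in\mathcal V$
$$\langle g(t,\bar x(t),v(t))-g(t,\bar x(t),\bar u(t)),p(t)\rangle\le\varepsilon\quad\text{a.e.}$$

*Proof* The family $A(t)$ is bounded and strongly measurable. Let $R(t,s)$ be the resolvent of $\dot z=A(t)z$, and put $p(t):=R(T,t)^*\nabla\Phi(\bar x(T))$. This function satisfies the integral identity.

Let $s\in(0,T)$ be a Lebesgue point of $b(t):=g(t,\bar x(t),v(t))-g(t,\bar x(t),\bar u(t))$. Let $u_\delta$ equal $v$ on $[s-\delta,s]$ and $\bar u$ elsewhere, and put $z_\delta:=(x^{u_\delta}-\bar x)/\delta$. By Gronwall's inequality $z_\delta$ is bounded, and so $z_\delta(s)\to b(s)$.

Put $z(t):=R(t,s)b(s)$. For $t\ge s$,
$$|z_\delta(t)-z(t)|\le|z_\delta(s)-b(s)|+L\int_s^t|z_\delta-z|\,dt'+\int_s^T\big|\delta^{-1}[g(t',\bar x+\delta z,\bar u)-g(t',\bar x,\bar u)]-Az\big|\,dt' .$$
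The last integral tends to $0$ by dominated convergence. Hence $z_\delta(T)\to z(T)$.

Since $\Phi$ is Lipschitz and Gâteaux differentiable,
$$\delta^{-1}[\Phi(x^{u_\delta}(T))-\Phi(\bar x(T))]\to\langle z(T),p(T)\rangle=\langle b(s),p(s)\rangle .$$
As $\sigma(u_\delta,\bar u)\le\delta$, this limit is at most $\varepsilon$. □
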